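\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\Oi}{\mathcal{O}_\infty}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}

\begin{document}
\title{Sharp Stability Thresholds for the Iterated Diffusion Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterated diffusion map (IDM) of Berry and Harlim alternates two steps. The metric of a data manifold is moved a fraction $\tau$ of the way to the pullback of a feature metric, and the manifold is then embedded again by a rescaled diffusion map with small time $t$. The second step is nearly isometric, and we determine when its effect can be neglected. We treat the exact iteration, with infinite data and all eigenfunctions, on a closed manifold of dimension $d\ge2$. For $d\ge3$ and any smooth feature, the IDM follows its intended geometric flow over a bounded flow time, for all smooth initial metrics, if and only if the number of steps is $\OO(\log(1/t))$. Otherwise a generic metric acquires distortion of order one and curvature of order $1/t$ along a subsequence. When the feature map is an immersion, we find an explicit threshold $\tau_d$, with $\tau_2=0$, $\tau_3\approx0.15$ and $\tau_d\to1$. Above it, the IDM converges from any smooth metric to within $\OO(t)$ of the feature geometry once $t$ is small. Below it, no fixed point near the feature geometry is stable for small $t$. On surfaces the logarithm can be replaced by $t^{-\beta}$ for any $\beta<2$, and over order $t^{-2}$ steps the iteration with $\tau=0$ converges to an explicit fourth order curvature flow, for as long as that flow is smooth.
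\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Suppose that data lie on a manifold $\M$ and that a map $\mathcal H:\M\to\mathcal N$ assigns a feature to each point. The geometry that $\M$ inherits from the ambient space need not reflect this feature. Berry and Harlim \cite{BH} proposed to change the geometry gradually. Their iterated diffusion map (IDM) uses a local kernel \cite{LK} to mix a fraction $\tau$ of the feature metric into the current metric. It then realizes the mixed metric in Euclidean space by a rescaled diffusion map \cite{CL} with time $t$, and repeats.

The analysis in \cite{BH} treats each diffusion map as an isometry. On this view, iteration without a feature does nothing, the IDM discretizes a geometric flow, and a smaller $\tau$ gives a better discretization. However, the authors report instability after many iterations, which they tentatively attribute to the eigensolver. They also leave open whether the feature geometry, a fixed point of the idealized process, is attracting. Both questions depend on how the small distortions of successive diffusion maps accumulate.

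In this paper we study this accumulation on a closed manifold of dimension $d\ge2$. We use the exact Laplacian and all of its eigenfunctions, so there is no sampling, truncation or rounding error. The main observation is that one diffusion map multiplies the scalar curvature of a small ripple of frequency $\sqrt{a/t}$ by
\begin{equation}\label{mu}
\mu_d(a)=\int_0^1\big(1+(d-1)\,a\,\theta(1-\theta)\big)\,e^{-a\theta(1-\theta)}\,d\theta ,
\end{equation}
to leading order. We define
\begin{equation}\label{tau}
\Lambda_d=\max_{a\ge0}\mu_d(a),\qquad \tau_d=1-1/\Lambda_d .
\end{equation}
Then $\Lambda_2=1$, while $\Lambda_d>1$ for $d\ge3$. This has three consequences.

First, for $d\ge3$ the exact iteration is unstable, on every manifold and for every smooth feature. Over a bounded interval of flow time, and as $t,\tau\to0$, the IDM converges to the flow of \cite{BH} for all smooth initial metrics if and only if $\tau\log(1/t)$ is bounded away from zero (Theorem \ref{horizon}). Thus the step must not be too \emph{small}, and refining it forces the diffusion time to shrink exponentially.

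Second, suppose that $\mathcal H$ is an immersion, as it is once no irrelevant variables remain. For $\tau>\tau_d$ and small $t$, the IDM converges from any given smooth metric to a stable fixed point within $\OO(t)$ of the feature geometry. For $\tau<\tau_d$ and small $t$, there is no stable fixed point near the feature geometry (Theorem \ref{threshold}). Normalizing the length of each embedded point removes the threshold (Corollary \ref{cure}).

Third, on surfaces the IDM is accurate for $t^{-\beta}$ steps for every $\beta<2$, again over bounded flow time. The exponent is sharp. Without a feature, order $t^{-2}$ diffusion maps produce the flow
\begin{equation}\label{flow4}
\partial_s g=Q(g):=\tfrac1{30}(\Delta K-2K^2)\,g+\tfrac2{15}\nabla^2K
\end{equation}
for as long as it stays smooth, where $K$ is the Gauss curvature (Theorem \ref{surface}).

A single diffusion map is well understood. B\'erard, Besson and Gallot \cite{BBG} found its leading distortion, and finite dimensional and exactly isometric versions are studied in \cite{Por,BM,WZ}. The formula of \cite{BBG} suggests that the iterates follow a Ricci--Bourguignon flow, which for $d\ge3$ lies outside the parabolic range of \cite{Cat}. This hints at an instability. However, the formula is not valid at the wavelength $\sqrt t$, where $\Lambda_d$ is attained, and its correction term vanishes on surfaces. Gigli and Mantegazza \cite{GM} studied another heat kernel deformation, which is tangent to the Ricci flow. The closest analogues of our result for surfaces are in K\"ahler geometry, where dynamics of projective embeddings approximate the Calabi and K\"ahler--Ricci flows \cite{Fine,Ber}. We know of no earlier stability analysis of the IDM that accounts for the diffusion step.

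In Section \ref{background} we write the IDM as a map on metrics. In Section \ref{derivative} we show that its derivative is a pseudodifferential operator and compute the symbol. The main results are proved in Section \ref{main}, and we close with their limitations.

\section{Background}\label{background}

Throughout, $\M$ is closed and connected, $d\ge2$, $0<t\le1$ and $h=\sqrt t$. Norms refer to a fixed reference metric. For $k\in\{\frac32,\frac52,\dots\}$ we write $\|\cdot\|_k$ for the H\"older norm of $C^k$, and we define the scaled norm
\[
\|e\|_{k,h}=\sum_{0\le j<k}h^j\|\nabla^je\|_\infty+h^k[\nabla^{k-1/2}e]_{1/2},\qquad\text{so that}\qquad \|e\|_{k,h}\le\|e\|_k\le h^{-k}\|e\|_{k,h}.
\]
A family of smooth metrics is \emph{bounded} if it is uniformly positive and bounded in every $C^k$. The notation $\Oi(\epsilon)$ means $\OO(\epsilon)$ in every $C^k$. The smooth metrics form a Baire space in the $C^\infty$ topology, and a set is \emph{residual} if its complement is meager.

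\subsection{The Diffusion Map as a Transformation of Metrics}

Let $\Delta\varphi_j=\lambda_j\varphi_j$, with $\lambda_j\le0$, be an orthonormal eigenbasis for a metric $g$, and let $p_t$ be the heat kernel. The rescaled diffusion map is $\hat\Phi=(2t)^{1/2}(4\pi t)^{d/4}(e^{t\lambda_j/2}\varphi_j)_{j\ge0}$. This is the map of \cite[Section 2.1]{BH} at time $t/2$, with the constant coordinate included. We denote the metric that it induces and its normalized squared length by
\[
\D_t(g)=2t(4\pi t)^{d/2}\,d_xd_y\,p_t(x,y)\big|_{y=x},\qquad \rho_t(g)=\frac{|\hat\Phi|^2}{2t}=(4\pi t)^{d/2}p_t(x,x).
\]

We use the standard description of the heat kernel \cite[Chapter 2]{BGV}, \cite[Chapter 7]{Mel}. Away from the diagonal, $p_r$ vanishes to infinite order at $r=0$. In a chart, after a cutoff near the diagonal,
\begin{equation}\label{heat}
p_r(x,z)=r^{-d/2}P\Big(\sqrt r,\,x,\,\frac{x-z}{\sqrt r}\Big),\qquad P(0,x,w)=(4\pi)^{-d/2}e^{-|w|^2_{g(x)}/4},
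\end{equation}
where $P$ is smooth, and Schwartz in $w$. The quantities $\D_t(g)$ and $\rho_t(g)$ have expansions in integer powers of $t$. These statements are uniform on bounded families and may be differentiated with respect to the metric.

\begin{lem}\label{expansion}
On bounded families, $\rho_t(g)=1+\Oi(t)$ and
\[
\D_t(g)=g-\tfrac t3\big(\Ric-\tfrac12\Scal\,g\big)+\Oi(t^2).
\]
If $d=2$, then $\D_t(g)=g+t^2Q(g)+\Oi(t^3)$. Write $\D_t(g)=g+t^pR_t(g)$, where $p=2$ if $d=2$ and $p=1$ otherwise. Then $R_t(g)$, $DR_t(g)e$ and $D^2R_t(g)(e,e)$ are $\Oi(1)$ whenever $e=\Oi(1)$.
\end{lem}

\begin{proof}
Only the coefficients need to be identified. The first order term is due to \cite{BBG}. Under a variation $e$ of the metric, $\langle\dot\Delta\varphi_j,\varphi_j\rangle=\int\langle e,d\varphi_j\otimes d\varphi_j-\frac14\Delta(\varphi_j^2)g\rangle\,dV$. Since the variation of $\tr e^{t\Delta}$ is $t\tr(\dot\Delta e^{t\Delta})$, we obtain
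\[
\D_t(g)=2\operatorname{grad}\Big(\int_\M\rho_t\,dV\Big)+\frac t2(\Delta\rho_t)\,g ,
\]
where grad is the $L^2$ gradient with respect to the metric. Now $\rho_t=1+\frac t6\Scal+\Oi(t^2)$ gives the first formula. For $d=2$ the heat trace expansion is $\int\rho_t=\text{Area}+\frac t3\int K+\frac{t^2}{15}\int K^2+\OO(t^3)$ \cite{MS}. The integral of $K$ is constant, and $\operatorname{grad}\int K^2=\nabla^2K-(\Delta K+\frac12K^2)g$. Adding $\frac16(\Delta K)g$ to $\frac2{15}$ times this gradient gives $Q$.
\end{proof}

\subsection{Local Kernels and the Ideal Iteration}

Let $\gamma=\mathcal H^*g_{\mathcal N}$, which is a smooth positive semidefinite tensor. If the current embedding induces the metric $g$, then the local kernel of \cite[Section 4.1]{BH} recovers the Laplacian of
\[
Ag=(1-\tau)g+\tau\gamma .
\]
The exact IDM is therefore the iteration
\begin{equation}\label{idm}
g_{\ell+1}=F(g_\ell),\qquad F=\D_t\circ A .
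\end{equation}
The case $\tau=0$ is plain iteration of the diffusion map. Replacing $\D_t$ by the identity gives the \emph{ideal orbit}
\[
\bar g_\ell=\gamma+(1-\tau)^\ell(g_0-\gamma).
\]
In tensor form, the geometric flow of \cite{BH} is $\partial_sg=\gamma-g$. The ideal orbit is its Euler scheme, and differs from its solution at $s=\ell\tau$ by $\Oi(\tau)$. Our task is to compare $g_\ell$ with $\bar g_\ell$.

\section{The Derivative of the Diffusion Map}\label{derivative}

The estimates in Lemma \ref{expansion} lose derivatives, so they cannot be iterated indefinitely. In this section we study $\D_t$ at the scale $h$, where there is no loss.

\subsection{Uniform Smoothness}

\begin{lem}\label{analytic}
Let $g$ be a smooth metric and fix $k$. There are $\eta,C>0$, independent of $t$, such that on the ball $\|e\|_{k,h}<\eta$ the maps $e\mapsto\D_t(g+e)\in C^k$ and $e\mapsto\rho_t(g+e)\in C^{k+1}$ are analytic, with first and second derivatives bounded by $C$ in the scaled norms. The constants depend on $g$ only through a lower bound and bounds on finitely many derivatives.
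\end{lem}

\begin{proof}
We have $\D_t(g)=t\D_1(g/t)$ and $\rho_t(g)=\rho_1(g/t)$. So we may take $t=1$, provided that we only use bounds on the injectivity radius, the curvature and its derivatives, all of which are uniform for $g/t$.

For small complex $e$, write $\Delta_{g+e}=\Delta+V(e)$. The operator $V(e)$ is holomorphic in $e$ and has norm $\OO(\|e\|_k)$ as a map $W^{2,p}\to L^p$, and as a map $C^{j+1}\to C^{j-1}$ for half-integers $\frac32\le j\le k$. The resolvent $(1-\Delta)^{-1}$ is a contraction on every $L^p$. By local elliptic estimates it is uniformly bounded in the opposite directions, for each $2\le p<\infty$. A Neumann series gives the same bounds for $(1-\Delta_{g+e})^{-1}$. By Sobolev embedding, a fixed power $(1-\Delta_{g+e})^{-q}$ maps $L^2$ to $C^{k+1}$.

On the contour $z=1+re^{\pm3\pi i/4}$, $r\ge0$, the resolvent $(z-\Delta)^{-1}:L^2\to W^{2,2}$ is uniformly bounded, and hence so is $(z-\Delta_{g+e})^{-1}$. It follows that
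\[
\exp(\tfrac12\Delta_{g+e})=(1-\Delta_{g+e})^{-q}\,\frac1{2\pi i}\int(1-z)^q\exp(z/2)\,(z-\Delta_{g+e})^{-1}dz
\]
is a bounded holomorphic function of $e$ with values in the operators $L^2\to C^{k+1}$. Equivalently, its kernel $\kappa(x,\cdot)$ with respect to $dV_g$ is bounded and holomorphic in $C^{k+1}(\M;L^2)$. With $J=dV_{g+e}/dV_g$, the semigroup law gives
\[
\D_1(g+e)=2(4\pi)^{d/2}\int d_x\kappa\otimes d_x\kappa\;J^{-1}dV_g,\qquad \rho_1(g+e)=(4\pi)^{d/2}\int\kappa^2J^{-1}dV_g .
\]
Both expressions are bounded and holomorphic, and the Cauchy estimates complete the proof.
\end{proof}

From now on $k\ge\frac52$, and $L(g)$ denotes the derivative of $\D_t$ at $g$. It is continuous on $C^{k-1}$, so its action on $C^k$ is determined by its action on smooth tensors. Since $\D_t$ commutes with diffeomorphisms, Lie derivatives satisfy
\begin{equation}\label{gauge}
L(g)\,\Lie_Xg=\Lie_X\D_t(g).
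\end{equation}

\subsection{The Amplification Symbol}

Let $S^j$ be the class of symbols with $|\partial_x^\alpha\partial_\xi^\beta b|\le C_{\alpha\beta}\langle\xi\rangle^{j-|\beta|}$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $\Psi$ be the class of operator families whose kernels are $\Oi(h^\infty)$ off the diagonal, and which in charts have the form $b(x,hD;h)$ with $b=b_0(x,\xi)+\OO(h)$ in $S^0$. We call $b_0$ the principal symbol. We call the family \emph{smooth} if $b$ is a smooth function of $h\in[0,1]$ with values in $S^0$. We use the following standard facts; see \cite[Chapters 4, 14]{Zw}, and \cite[Chapter 2]{Tay} for H\"older spaces.

\begin{itemize}
\item[(P1)] The class $\Psi$ is closed under composition, and principal symbols multiply. The operator norm for $\|\cdot\|_{k,h}$ is at most a fixed $S^0$ seminorm of $b_0$, plus $\OO(h)$. An ordinary operator with symbol in $S^j$ maps $C^{k+j}$ to $C^k$.
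\item[(P2)] Let $\chi\in C_c^\infty$ and $v=\chi((x-x_0)/\sqrt h)\,e^{i\xi_0\cdot(x-x_0)/h}$. For a constant tensor $H$, an operator in $\Psi$ maps $vH$ to $v\,b_0(x_0,\xi_0)H+\OO(\sqrt h\,|H|)$ in $\|\cdot\|_{k,h}$.
\item[(P3)] Let $\psi\in C_c^\infty(\mathbb R)$, and let $\Delta$ be the connection Laplacian. Then $\psi(-t\Delta)\in\Psi$ has principal symbol $\psi(|\xi|^2)$ and rank $\OO(h^{-d})$. A product in $\Psi$ that contains this factor, and has principal symbol $b_0$, has trace $(2\pi h)^{-d}(\int_{T^*\M}\tr b_0+o(1))$.
\end{itemize}

Put $\omega=\theta(1-\theta)$ and $m(a)=\int_0^1e^{-a\omega}d\theta$, so that $\mu_d=m-(d-1)am'$. The function $m$ is the basic form factor in the heat kernel perturbation theory of Barvinsky and Vilkovisky \cite{BV}.

\begin{thm}\label{symbol}
The operator $L(g)$ is a smooth element of $\Psi$, uniformly on bounded families. Let $\xi\ne0$ and $a=|\xi|_g^2$. The principal symbol $\sigma=\sigma_g(x,\xi)$ fixes every tensor $\xi\otimes v+v\otimes\xi$. On tensors with $H\xi=0$ it is given by
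\begin{equation}\label{sigma}
\sigma H=m(a)H-(\tr H)\Big[am'(a)\,g+\Big(2am''(a)+\frac{1-m(a)}a\Big)\,\xi\otimes\xi\Big].
\end{equation}
Also $D\rho_t(g)\in\Psi$. Its principal symbol vanishes on tensors of the first kind, and equals $-am'(a)\tr H$ on those of the second.
\end{thm}

\begin{proof}
Let $e$ be smooth and put $\tilde e=e-\frac12(\tr e)g$. The Dirichlet form varies by $-\int\langle\tilde e,du\otimes du\rangle$, and the volume form varies by $\frac12\tr e\,dV$. Duhamel's formula gives
\begin{equation}\label{duhamel}
\dot p_t(x,y)=\int_0^tG_1(t-r,r)\,dr-\frac12\,\partial_t\int_0^tG_0(t-r,r)\,dr,
\end{equation}
where
\[
G_1(r',r)=\int\langle\tilde e,\,dp_{r'}(x,\cdot)\otimes dp_r(y,\cdot)\rangle\,dV,\qquad G_0(r',r)=\int(\tr e)\,p_{r'}(x,\cdot)\,p_r(y,\cdot)\,dV .
\]
We split both integrals at $r=t/2$, and we use
\[
\partial_t\int_0^tG_0(t-r,r)\,dr=G_0(\tfrac t2,\tfrac t2)+\int_0^{t/2}\big(\partial_1G_0(t-r,r)+\partial_2G_0(r,t-r)\big)\,dr .
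\]
Apply $2t(4\pi t)^{d/2}d_xd_y$ and set $y=x$. By \eqref{heat}, the term $G_0(\frac t2,\frac t2)$ has a Schwartz symbol that is smooth in $h$. In each other term, one heat kernel has time $r=\theta t$ with $\theta\le\frac12$, and it carries at most two spatial derivatives. The other has time at least $t/2$. By \eqref{heat}, each such term is the integral over $0<\theta\le\frac12$ of an operator with kernel
\[
\theta^{-1}(\theta t)^{-d/2}\,R\Big(\sqrt\theta,\,h,\,x,\,\frac{x-z}{\sqrt{\theta t}}\Big),
\]
where $R$ is smooth, and Schwartz in its last variable $w$. Moreover $\int R(0,h,x,w)\,dw=0$. Indeed, if the short time kernel carries one derivative, then $R$ has a factor $\sqrt\theta$. If it carries two, then $R(0,h,x,\cdot)$ is a combination of second derivatives of a Gaussian, with coefficients independent of $w$.

The symbol of this operator is $\theta^{-1}\hat R(\sqrt\theta,h,x,\sqrt\theta\,\xi)$. With $u=\sqrt\theta\,\langle\xi\rangle$, the cancellation and the Schwartz decay show that
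\[
\big|\partial_h^i\partial_x^\alpha\partial_\xi^\beta\big(\theta^{-1}\hat R(\sqrt\theta,h,x,\sqrt\theta\,\xi)\big)\big|\le C\,\theta^{-1}\min(u,u^{-1})\,\langle\xi\rangle^{-|\beta|}.
\]
Since $d\theta/\theta=2\,du/u$, the integral over $\theta$ lies in $S^0$ and is smooth in $h$. Off the diagonal, all the kernels are $\Oi(h^\infty)$. This proves the first statement. The same argument without $d_xd_y$ applies to $\rho_t$.

Setting $h=0$ replaces each heat kernel by the Euclidean kernel of $g(x)$. We may therefore compute the principal symbol on $\mathbb R^d$, with $t=1$ and $e(z)=H\exp(i\xi\cdot z)$. Let $w=x-y$ and
\[
I=\int\exp(i\xi\cdot z)\,p_{(1-\theta)t}(x,z)\,p_{\theta t}(y,z)\,dz=p_t(x,y)\exp\big(i\xi\cdot(\theta x+(1-\theta)y)-ta\omega\big).
\]
For $H\xi=0$, formula \eqref{duhamel} becomes
\begin{align*}
\dot p_1(x,y)&=\int_0^1\Big(\tilde H^{ij}\partial_{x_i}\partial_{y_j}I-\tfrac12(\tr H)\,\partial_t(tI)\Big)\Big|_{t=1}d\theta\\
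&=\int_0^1I\,\Big(-\tfrac14H(w,w)+(\tr H)\big(a\omega-\tfrac i4(2\theta-1)\,\xi\cdot w\big)\Big)\,d\theta .
\end{align*}
Setting $w=0$ gives the symbol of $D\rho_t$. Applying $2(4\pi)^{d/2}d_xd_y$ first gives
\[
\sigma H=\int_0^1e^{-a\omega}\Big(H+(\tr H)\big(a\omega\,g-(2a\omega^2+\tfrac12(1-2\theta)^2)\,\xi\otimes\xi\big)\Big)\,d\theta .
\]
Integration by parts shows that $\frac a2\int_0^1(1-2\theta)^2e^{-a\omega}d\theta=1-m(a)$, and \eqref{sigma} follows. The statements about $\xi\otimes v+v\otimes\xi$ follow by taking principal symbols in \eqref{gauge} and in $D\rho_t(g)\Lie_Xg=X\rho_t(g)$, using Lemma \ref{expansion}.
\end{proof}

Let $g^\perp=g-\xi\otimes\xi/a$. The symmetric tensors split orthogonally into three parts: the tensors $\xi\otimes v+v\otimes\xi$, the trace-free tensors with $H\xi=0$, and the multiples of $g^\perp$. By \eqref{sigma}, $\sigma$ acts on the first two parts by the scalars $1$ and $m(a)\in(0,1)$, and
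\[
\sigma g^\perp=\mu_d(a)\,g^\perp+(\text{a multiple of }\xi\otimes\xi).
\]
The first two parts together form the kernel of
\[
\varrho(H)=a\tr H-H(\xi,\xi),
\]
which is the symbol of the linearized scalar curvature. Thus $\varrho\circ\sigma=\mu_d(a)\varrho$, and all the eigenvalues of $\sigma$ are positive.

We have $\mu_d(0)=1$, $\mu_d'(0)=(d-2)/6$, and $\mu_d(a)\to0$ as $a\to\infty$. So for $d\ge3$ the maximum $\Lambda_d$ exceeds one and is attained at some $a>0$. It increases to infinity with $d$. For $d=2$, the inequality $(1+x)e^{-x}<1$ gives
\begin{equation}\label{mu2}
0<\mu_2(a)<1\quad\text{for }a>0,\qquad \mu_2(a)=1-a^2/60+\OO(a^3).
\end{equation}

\begin{lem}\label{growth}
Let $g$ be a smooth metric, let $0<c\le1$, and let $\Gamma>c\Lambda_d$. There are $C,\eta>0$, locally uniform in $g$, such that the following holds for small $t$ in the operator norm of $\|\cdot\|_{k,h}$. If $\|L_i-cL(g)\|\le\eta$ for all $i$, then $\|L_n\cdots L_1\|\le C\Gamma^n$ for all $n$.
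\end{lem}

\begin{proof}
The symbol $\sigma$ is bounded and has the triangular form above, so $|\sigma^q|\le C(1+q)\Lambda_d^q$. By the Leibniz rule, each $S^0$ seminorm of $\sigma^q$ is at most $Cq^C\Lambda_d^q$. By (P1), we can fix $q$ so that $\|(cL(g))^q\|\le\Gamma^q/2$ for small $t$. For small $\eta$, any product of $q$ of the $L_i$ then has norm at most $\Gamma^q$. We divide the product into blocks of length $q$.
\end{proof}

\section{Stability of the Iterated Diffusion Map}\label{main}

We now turn to the nonlinear iteration \eqref{idm}. Following Strang \cite{Str}, we compare it with sequences $\hat g_\ell$ whose \emph{residual} $r_\ell=F(\hat g_\ell)-\hat g_{\ell+1}$ is very small. By Lemma \ref{analytic}, as long as $e_\ell=g_\ell-\hat g_\ell$ is small, it satisfies
\begin{equation}\label{error}
e_{\ell+1}=L_\ell e_\ell+r_\ell+\OO(\|e_\ell\|_{k,h}^2),\qquad L_\ell=(1-\tau)L(A\hat g_\ell),
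\end{equation}
in the norm $\|\cdot\|_{k,h}$.

\begin{lem}\label{approx}
Suppose that the metrics $\bar g_\ell$, $\ell\le n\le\infty$, lie in a bounded family, and that $\epsilon=t^p\min(n,1/\tau)$ is at most $t^c$ for some fixed $c>0$. For every $N$ and small $t$, there are metrics $\hat g_\ell=\bar g_\ell+\Oi(\epsilon)$ with $\hat g_0=g_0$ and $r_\ell=\Oi(t^N)$, uniformly in $\ell$.
\end{lem}

\begin{proof}
Put $g^0_\ell=\bar g_\ell$. Define $g^{i+1}$ by $g^{i+1}_0=g_0$ and $g^{i+1}_{\ell+1}=Ag^{i+1}_\ell+t^pR_t(Ag^i_\ell)$. Since $\sum_{j<n}(1-\tau)^j\le\min(n,1/\tau)$, Lemma \ref{expansion} and induction give $g^{i+1}-g^i=\Oi(\epsilon^{i+1})$. The residual of $g^{i+1}$ is $t^p(R_t(Ag_\ell^{i+1})-R_t(Ag_\ell^i))=\Oi(\epsilon^{i+1})$, and we take $i$ large.
\end{proof}

\subsection{IDM in Dimension Three and Higher}

\begin{thm}[Logarithmic horizon]\label{horizon}
Let $d\ge3$ and let $\mathcal H$ be any smooth feature. Let $t_j\to0$, $\tau_j\in[0,\frac12]$ and $n_j\ge1$, with $n_j\tau_j$ bounded. Run the IDM for $n_j$ steps with parameters $(t_j,\tau_j)$.
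\begin{itemize}
\item[(a)] If $n_j/\log(1/t_j)$ is bounded, then $\max_{\ell\le n_j}\|g_\ell-\bar g_\ell\|_k=\OO(n_jt_j)$ for every smooth $g_0$ and every $k$.
\item[(b)] If $n_j/\log(1/t_j)$ is unbounded, then for each $g_0$ in a residual set of smooth metrics there is $\delta>0$ with the following property. For infinitely many $j$, with $t=t_j$, some $\ell\le n_j$ satisfies
\begin{equation}\label{escape}
\|g_\ell-\bar g_\ell\|_\infty>\delta\qquad\text{and}\qquad\|\Scal(g_\ell)\|_\infty>\delta/t .
\end{equation}
\end{itemize}
\end{thm}

Taking $\tau_j\to0$ and $n_j=\lfloor T/\tau_j\rfloor$, we see that the IDM converges to the geometric flow on $[0,T]$ for all smooth $g_0$ exactly when $\liminf\tau_j\log(1/t_j)>0$. The ideal orbit has bounded curvature, so the failure in (b) is not a reparametrization. Part (b) rests on the following quantitative statement. Its proof uses the bootstrap from linear to nonlinear instability of Guo and Strauss \cite{GS}.

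\begin{prop}\label{ripple}
Let $d\ge3$, let $g_0$ be smooth, and let $t\to0$ with $\tau\log(1/t)\to0$. There is $\delta>0$, locally uniform in $g_0$, with the following property. For every $N\ge1$ there is $B$ such that, for all small $t$, some smooth metric $g_0'$ with $\|g_0'-g_0\|_{C^N}\le t^N$ has an orbit that satisfies \eqref{escape} at a step $\ell\le B\log(1/t)$.
\end{prop}

\begin{proof}
Write $\Lambda=\Lambda_d$ and $\|\cdot\|=\|\cdot\|_{5/2,h}$. Constants without the subscript $N$ are independent of $N$ and locally uniform in $g_0$. Put $B=1+8N/(3\log\Lambda)$, and choose
\[
\Lambda^{3/4}\le\Gamma_-<\Lambda<\Gamma_+\le2\Lambda\qquad\text{with}\qquad B\log(\Gamma_+/\Gamma_-)\le\tfrac18 .
\]
For $\ell\le B\log(1/t)$, take $\hat g_\ell$ from Lemma \ref{approx} with residual $\Oi(t^{2N+1})$. These metrics tend to $g_0$ in $C^\infty$, uniformly in $\ell$. By Lemma \ref{analytic}, $\|L_\ell-L(g_0)\|\to0$. So for small $t$, Lemma \ref{growth} applies both with $\Gamma=\Lambda^{5/4}$ and with $\Gamma=\Gamma_+$.

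Fix $x_0$, and choose $\xi_0$ with $\mu_d(|\xi_0|_{g_0}^2)=\Lambda$. The matrix $\sigma_*=\sigma_{g_0}(x_0,\xi_0)$ has an eigenvector $H_*$ with eigenvalue $\Lambda$ and $\varrho(H_*)=1$. On the invariant subspace $\ker\varrho$ it has norm at most one. Define
\[
H_0=t^{2N}H_*,\qquad H_{\ell+1}=(1-\tau)\,\sigma_{A\hat g_\ell}(x_0,\xi_0)H_\ell,\qquad y_\ell=\varrho(H_\ell).
\]
The matrices in this recursion tend uniformly to $\sigma_*$. For small $t$ they therefore preserve the cone $|H-\varrho(H)H_*|\le\varrho(H)$, and
\[
C^{-1}y_\ell\le|H_\ell|\le Cy_\ell,\qquad \Gamma_-y_\ell\le y_{\ell+1}\le\Gamma_+y_\ell .
\]
Let $\delta_1\in(0,1)$ be a small number, and let $n$ be the first index with $y_n\ge\delta_1$. Then $n\le B\log(1/t)$ and $y_n\le2\Lambda\delta_1$.

Let $v$ be the real part of the packet in (P2), with $\chi$ real and equal to one near the origin. Since $\sigma$ is real and even in $\xi$, (P2) applies to $v$. Put $g_0'=g_0+vH_0$, so that $\|g_0'-g_0\|_{C^N}\le C_Nt^{3N/2}\le t^N$. Write its orbit as
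\[
g_\ell'=\hat g_\ell+vH_\ell+z_\ell,\qquad z_0=0.
\]
As long as $\|z_\ell\|\le y_\ell$ and $\ell<n$, equation \eqref{error} and (P2) give
\[
\|z_{\ell+1}-L_\ell z_\ell\|\le Cy_\ell^2+C_Nt^{1/4}y_\ell .
\]
We propagate the first error with the rate $\Lambda^{5/4}$ and the second with the rate $\Gamma_+$. Since $y_i\le\Gamma_-^{\,i-\ell}y_\ell$, we obtain
\[
\|z_\ell\|\le C\sum_{i<\ell}\Lambda^{5(\ell-i)/4}y_i^2+C_Nt^{1/4}\sum_{i<\ell}\Gamma_+^{\ell-i}y_i\le C'y_\ell^2+C_N'\,t^{1/8}\log(1/t)\,y_\ell .
\]
If $\delta_1$ is small, independently of $N$, and $t$ is small, then the right side is at most $y_\ell$. By induction the estimate holds up to $\ell=n$, and so $\|z_n\|\le C\delta_1^2+o(1)$.

The number $t\Scal(g)(x_0)$ is a fixed smooth function of $(g,h\partial g,h^2\partial^2g)(x_0)$. For $g_n'$, this jet equals
\[
\big(g_0(x_0)+H_n,\ 0,\ -\xi_0\otimes\xi_0\otimes H_n\big)+\OO(\delta_1^2)+o(1).
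\]
Hence $t\Scal(g_n')(x_0)=y_n+\OO(\delta_1^2)+o(1)$. Likewise, at $x_0$ the metric $g_n'$ differs from its ideal orbit by $H_n+\OO(\delta_1^2)+o(1)$. Since $y_n\ge\delta_1$, a small fixed $\delta_1$ gives \eqref{escape}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{horizon}]
The ideal metrics form a bounded family, because $(1-\tau)^\ell\ge4^{-\ell\tau}$.

(a) Let $n_j\le B\log(1/t_j)$. By Lemma \ref{analytic}, $F$ has a uniform Lipschitz constant $C_0\ge2$ on balls of fixed radius about the $\bar g_\ell$, in the scaled norm. With $\hat g_\ell$ from Lemma \ref{approx}, induction gives
\[
\|g_\ell-\hat g_\ell\|_{k,h}\le C_NC_0^\ell\,t^N\le C_N\,t^{N-B\log C_0}.
\]
We take $N>B\log C_0+k/2+1$ and pass to the unscaled norm.

(b) Pass to a subsequence on which $n_j/\log(1/t_j)\to\infty$. Then $\tau_j\log(1/t_j)\to0$. Let $\mathcal U$ be an open set of metrics on which Proposition \ref{ripple} holds with a single $\delta$. Let $\mathcal U_J$ be the set of $g_0\in\mathcal U$ for which \eqref{escape} holds for some $j\ge J$ and some $\ell\le n_j$. This set is open by Lemma \ref{analytic}, and it is dense in $\mathcal U$ by Proposition \ref{ripple}. Thus $\bigcap_J\mathcal U_J$ is residual in $\mathcal U$. Countably many such sets $\mathcal U$ cover the space of metrics.
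\end{proof}

\subsection{IDM near the Feature Geometry}

We now fix $\tau$ and allow infinitely many steps. We assume that $\mathcal H$ is an immersion, so that $\gamma$ is a metric. This includes the case $\M=\mathcal N$, which is the fixed point considered in \cite[Section 4.1]{BH}. The mixing step damps perturbations by the factor $1-\tau$, and this competes with the amplification $\Lambda_d$.

\begin{thm}[Sharp threshold]\label{threshold}
Let $\mathcal H$ be an immersion, and fix $\tau\in(0,1)$ and $k$.
\begin{itemize}
\item[(a)] Let $\tau>\tau_d$. For small $t$, the map $F$ has a fixed point $\gamma_t$ that is asymptotically stable in $C^k$, with $\|\gamma_t-\gamma\|_k=\OO(t)$. For every smooth $g_0$ there are $C,t_0>0$ such that, for $t<t_0$, we have $\sup_{\ell\ge0}\|g_\ell-\bar g_\ell\|_k\le Ct$, and $g_\ell\to\gamma_t$ geometrically in $C^k$.
\item[(b)] Let $\tau<\tau_d$. There are $\delta,t_0>0$ such that, for $t<t_0$, the derivative $DF(g)$ has spectral radius larger than one at every $C^k$ metric with $\|g-\gamma\|_{k,h}<\delta$. In particular, every fixed point in this ball is Lyapunov unstable in $C^k$.
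\end{itemize}
\end{thm}

\begin{proof}
Put $c=1-\tau$. Operator norms refer to $\|\cdot\|_{k,h}$.

(a) Choose $\Gamma\in(c\Lambda_d,1)$, and take $\hat g_\ell$ from Lemma \ref{approx} with $n=\infty$ and $N\ge k/2+1$. By Lemma \ref{analytic}, the $L_\ell$ are uniformly bounded. For small $t$ they are within $\eta$ of $cL(\gamma)$ after a number of steps that does not depend on $t$. Lemma \ref{growth} gives $\|L_{\ell-1}\cdots L_i\|\le C\Gamma^{\ell-i}$ for all $i\le\ell$. By \eqref{error},
\[
\|e_\ell\|_{k,h}\le C\sum_{i<\ell}\Gamma^{\ell-1-i}\big(t^N+\|e_i\|_{k,h}^2\big).
\]
Induction gives $\|e_\ell\|_{k,h}\le C't^N$ for all $\ell$, and hence $\|g_\ell-\bar g_\ell\|_k\le Ct$.

Now consider two orbits that remain in a small fixed ball about $\gamma$ in the scaled norm. At each step their difference is multiplied by an average of $DF$, which is within $\eta$ of $cL(\gamma)$. By Lemma \ref{growth}, after $\ell$ steps the difference is at most $C\Gamma^\ell$ times its initial size. Applying this to a tail of $(g_\ell)$ and its shift shows that $g_\ell$ converges geometrically. The same estimate shows that the limit is the only fixed point in the ball, and that it is asymptotically stable.

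(b) The spectral radius of a nonnormal operator can drop under a small perturbation, so wave packets do not suffice here. We use traces instead. Fix $\lambda\in(1,c\Lambda_d)$. Choose $\psi\in C_c^\infty(\mathbb R;[0,1])$ equal to one near the compact set $\{a\ge0:\mu_d(a)\ge1\}$. Define
\[
T_0=(cL(\gamma)/\lambda)^q,\qquad Z=T_0\,\psi(-t\Delta_\gamma),\qquad B_0=T_0-Z .
\]
On the support of $1-\psi$, the eigenvalues of $\sigma$ are at most one. As in Lemma \ref{growth}, it follows that $\|B_0\|\le Cq^C\lambda^{-q}+o(1)$. Fix $q$ so that $\lambda^q>2$ and $\|B_0\|\le\frac18$ for small $t$. The operator $Z$ is uniformly bounded and has rank $\OO(h^{-d})$. For each fixed $j\ge1$ and small $t$, (P3) gives
\begin{equation}\label{trace}
\tr(T_0^j-B_0^j)=(2\pi h)^{-d}\Big(\int_{T^*\M}\big(1-(1-\psi)^j\big)\tr(c\sigma/\lambda)^{qj}+o(1)\Big)\ge c_0h^{-d}.
\end{equation}
Here $c_0>0$ does not depend on $j$, because the integrand is nonnegative, and is at least one on the nonempty open set where $c\mu_d>\lambda$.

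Let $\|g-\gamma\|_{k,h}<\delta$, and put $T=(DF(g)/\lambda)^q$ and $B=T-Z$. By Lemma \ref{analytic}, $\|T-T_0\|=\|B-B_0\|\le C\delta$, so we may assume that $\|B\|\le\frac14$. The operators $T^j-B^j$ and $T_0^j-B_0^j$ have rank $\OO(jh^{-d})$, and a trace is bounded by the rank times the norm. Hence
\begin{equation}\label{trace2}
|\tr(T^j-B^j)-\tr(T_0^j-B_0^j)|\le C_j\,\delta\,h^{-d}.
\end{equation}

Suppose that $T$ has no eigenvalue with $|z|\ge\frac12$. Then $\Theta(z)=\det(I-(z-B)^{-1}Z)$ is holomorphic and has no zero on $\frac12\le|z|\le\infty$. It satisfies $\Theta(\infty)=1$ and $\log|\Theta|\le\operatorname{rank}(Z)\log(1+4\|Z\|)\le Ch^{-d}$ there. Its logarithm has the expansion
\[
\log\Theta(z)=-\sum_{j\ge1}\frac{\tr(T^j-B^j)}{j\,z^j}.
\]
The Borel--Carath\'eodory bound for Taylor coefficients, in the variable $1/z$, gives
\[
|\tr(T^j-B^j)|\le2Cj\,2^{-j}h^{-d}.
\]
Choose $j$ with $2Cj2^{-j}<c_0/2$, then $\delta$ with $C_j\delta<c_0/2$, and then $t_0$. This contradicts \eqref{trace} and \eqref{trace2}.

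Therefore $DF(g)$ has spectral radius at least $2^{-1/q}\lambda>1$. A fixed point of a $C^2$ map of a Banach space is Lyapunov unstable if the derivative there has spectral radius larger than one \cite[Theorem 5.1.5]{Hen}. This completes the proof.
\end{proof}

By Theorem \ref{symbol}, the amplifying term $-am'(a)(\tr H)g$ comes from the variation of the length of $\hat\Phi$. This suggests using the spherical embedding of \cite{BBG} instead.

\begin{cor}\label{cure}
If $\hat\Phi$ is replaced by $\sqrt{2t}\,\hat\Phi/|\hat\Phi|$, then the conclusion of Theorem \ref{threshold}(a) holds for every immersion $\mathcal H$, every $d\ge2$ and every $\tau\in(0,1)$.
\end{cor}

\begin{proof}
The new embedding induces the metric $\rho_t^{-1}\D_t-\frac t2\rho_t^{-2}\,d\rho_t\otimes d\rho_t$. This map inherits the bounds on $R_t$ in Lemma \ref{expansion}, with $p=1$, and the bounds of Lemma \ref{analytic}. Its derivative at a smooth metric is $e\mapsto L(g)e-(D\rho_t(g)e)g$, up to $\OO(t)$ in operator norm. By Theorem \ref{symbol}, the principal symbol is triangular as before, with $\mu_d$ replaced by $m\le1$. So Lemma \ref{growth} holds with $\Lambda_d$ replaced by one, and the proof of (a) applies.
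\end{proof}

\subsection{IDM for Surfaces}

Equation \eqref{flow4} has a smooth solution for a short time from any smooth metric. Indeed, without its last term it is a strictly parabolic fourth order equation for a conformal factor. The last term is restored by pulling back along the flow of $\frac1{15}\nabla K$.

\begin{thm}[Surfaces]\label{surface}
Let $d=2$, let $g_0$ be smooth, and fix $k$ and $T>0$. The following estimates hold for small $t$.
\begin{itemize}
\item[(a)] Let $\mathcal H$ be any smooth feature, and fix $0<\beta<2$. If $\tau\in[0,\frac12]$, $n\tau\le T$ and $n\le t^{-\beta}$, then $\max_{\ell\le n}\|g_\ell-\bar g_\ell\|_k\le Cnt^2$.
\item[(b)] Let $\tau=0$, and let $g(s)$, $0\le s\le T$, be a smooth solution of \eqref{flow4} with $g(0)=g_0$. Then $\max_{\ell t^2\le T}\|g_\ell-g(\ell t^2)\|_k\le Ct$.
\end{itemize}
\end{thm}

Along \eqref{flow4} the area decreases at the rate $\frac1{15}\int K^2$. So the exponent $2$ in (a) is sharp: for $\tau=0$, every metric that is not flat moves a definite distance in order $t^{-2}$ steps.

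The principal symbol describes each step only up to $\OO(h)$, and we need to follow $h^{-4}$ steps. We will absorb the errors into the fourth order damping in \eqref{mu2}, which is measured by the norm
\[
|u|_*=\inf\big\{\|u'\|_k+t^2\|u''\|_{k+4}\ :\ u=u'+u''\big\}\le\|u\|_k .
\]

\begin{lem}\label{flat}
Let $E\in\Psi$ be smooth, and suppose that $Eu=\OO(t^2)$ for each smooth $u$. Then $\|Eu\|_k\le C|u|_*$. If the principal symbol of $E$ also vanishes, then $\|Eu\|_k\le\epsilon|u|_*+C_\epsilon t^2\|u\|_k$ for every $\epsilon>0$ and small $t$. The constants are uniform on bounded sets of such operators.
\end{lem}

\begin{proof}
In a chart, $b(x,hD;h)u=\sum_{|\alpha|\le3}\partial_\xi^\alpha b(x,0;h)(hD)^\alpha u/\alpha!+\OO(h^4)$ for smooth $u$. The hypothesis therefore says that $b$ vanishes to fourth order at $(\xi,h)=(0,0)$. It follows that the ordinary symbol $b(x,h\zeta;h)$ is $\OO(1)$ in $S^0$ and $\OO(h^4)$ in $S^4$. This gives the first claim.

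In the second case $b=hb'$, where $b'$ vanishes to third order. The ordinary symbol is then $\OO(h)$ in $S^0$ and $\OO(h^4)$ in $S^3$, so $\|Eu\|_k\le Ch\|u'\|_k+Ct^2\|u''\|_{k+3}$. We interpolate the last norm between $C^{k+4}$ and $C^k$, and use $\|u''\|_k\le\|u\|_k+\|u'\|_k$.
\end{proof}

The next lemma separates off the infinitesimal diffeomorphisms, in the spirit of DeTurck \cite{DeT}. It treats the rest by a discrete form of the maximal regularity of Da Prato and Grisvard \cite{DG}.

\begin{lem}\label{linear}
Let $d=2$, $\max(\tau,t^2)\le\nu\le1$ and $n\nu\le T$. Let $b_0,\dots,b_n$ be metrics in a bounded family with $b_{\ell+1}-b_\ell=\Oi(\nu)$. If $e_0=0$ and $e_{\ell+1}=(1-\tau)L(b_\ell)e_\ell+f_\ell$, then
\[
\max_{\ell\le n}\|e_\ell\|_k\le C\nu^{-1}\bar f,\qquad \bar f=\max_{\ell<n}\|f_\ell\|_k .
\]
\end{lem}

\begin{proof}
The operators $L(b_\ell)$ are uniformly bounded on $C^k$, because their ordinary symbols are bounded in $S^0$. So the claim is trivial unless $\nu$, and hence $t$, is small.

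\emph{Conformal perturbations.} For a metric $b$ in the family, put
\[
S_b=\mu_2(-t\Delta_b),\qquad V_bu=t\,\nabla\big(\kappa(-t\Delta_b)u\big),\qquad\kappa(a)=am''(a),
\]
and define $E_b$ by
\begin{equation}\label{conformal}
L(b)(ub)=(S_bu)\,b+\Lie_{V_bu}\,b+E_bu .
\end{equation}
The operators $S_b$ and $u\mapsto\Lie_{V_bu}b$ are the integrals over $\theta$ of $(1-\omega t\Delta_b)e^{\omega t\Delta_b}$ and $-2(\omega t)^2\nabla^2\Delta_be^{\omega t\Delta_b}$. By \eqref{heat}, they are smooth elements of $\Psi$ that depend smoothly on $b$. Formula \eqref{sigma} gives $\sigma b=\mu_2b-2\kappa\,\xi\otimes\xi$, so $E_b$ has principal symbol zero. By Lemma \ref{expansion} and \eqref{mu2}, the operators $L(b)-I$, $S_b-I$ and $E_b$ are $\OO(t^2)$ on smooth inputs. We apply Lemma \ref{flat} to these three operators, and to $(S_b-S_{b'})/\epsilon$ when $b-b'=\Oi(\epsilon)$. This gives
\begin{equation}\label{bounds}
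\begin{aligned}
\|L(b)q-q\|_k&\le Ct^2\|q\|_{k+4},&\qquad \|S_bu-u\|_k&\le C|u|_*,\\
\|E_bu\|_k&\le\epsilon|u|_*+C_\epsilon t^2\|u\|_k,&\qquad \|S_bu-S_{b'}u\|_k&\le C\epsilon|u|_* .
\end{aligned}
\end{equation}

\emph{Maximal regularity.} Let $\psi_j$, $j\ge0$, be a smooth dyadic spectral partition for $-\Delta_b$, localized at eigenvalues of size $4^j$. We use two standard facts \cite{Tri,DOS}. First, $\|u\|_k$ is comparable to $\sup_j2^{jk}\|\psi_ju\|_\infty$. Second, for $\phi$ supported in a fixed compact set and $r\le1$, the norm of $\phi(-r\Delta_b)$ on $L^\infty$ is bounded by finitely many derivatives of $\phi$. With $w_j=\min(1,t^216^j)$, the first fact gives
\[
|u|_*\simeq\sup_jw_j2^{jk}\|\psi_ju\|_\infty .
\]
The function $a\kappa(a)$ and its images under powers of $a\partial_a$ are $\OO(\min(1,a^2))$. Hence $\|V_bu\|_{k+1}\le C|u|_*$.

For $j\ge1$ and $x$ in a compact subset of $(0,\infty)$, the function $x\mapsto\mu_2(t4^jx)$ lies between $0$ and $1-cw_j$ by \eqref{mu2}, and its derivatives are $\OO(w_j)$. Therefore
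\[
\|S_b^i\psi_ju\|_\infty\le Ce^{-c'iw_j}\|\psi_ju\|_\infty .
\]
The same bound holds for $j=0$ and $i\le n$, because the derivative bounds still hold and $iw_0\le T$. We sum over $i$. For any solution of $u_{\ell+1}=S_bu_\ell+\phi_\ell$ starting at $\ell_0$, this gives
\begin{equation}\label{maxreg}
\max_\ell|u_\ell|_*\le C|u_{\ell_0}|_*+C\max_\ell\|\phi_\ell\|_k .
\end{equation}

\emph{General perturbations.} On a surface, the map from $X$ to the trace-free part of $\Lie_Xb$ is elliptic. Using a parametrix, we can write every symmetric tensor as
\begin{equation}\label{split}
\phi=ub+\Lie_Xb+q,\qquad \|u\|_k+\|X\|_{k+1}+\|q\|_{k+4}\le C\|\phi\|_k .
\end{equation}
We construct representations $e_\ell=u_\ell b_\ell+\Lie_{X_\ell}b_\ell+q_\ell$ recursively, starting from zero, and we put $Y_\ell=\|u_\ell\|_k+\|X_\ell\|_{k+1}+\|q_\ell\|_{k+4}$.

Divide the indices into blocks of length $\lfloor\epsilon'/\nu\rfloor$, where $\epsilon'\le\epsilon$. On the block that starts at $\ell_0$, put $S=S_{b_{\ell_0}}$. By \eqref{gauge}, $L(b)\Lie_Xb=\Lie_Xb+\OO(t^2\|X\|_{k+1})$ in $C^k$. The factor $1-\tau$ and the change from $b_\ell$ to $b_{\ell+1}$ contribute $\OO(\nu Y_\ell)$. Together with \eqref{conformal} and \eqref{bounds}, this gives
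\begin{gather*}
e_{\ell+1}=(Su_\ell)\,b_{\ell+1}+\Lie_{X_\ell+V_{b_\ell}u_\ell}\,b_{\ell+1}+q_\ell+\phi_\ell,\\
\|\phi_\ell\|_k\le C\epsilon|u_\ell|_*+C_\epsilon\nu Y_\ell+\bar f .
\end{gather*}
We define $(u_{\ell+1},X_{\ell+1},q_{\ell+1})$ by adding to the first three terms the components of $\phi_\ell$ in \eqref{split}, taken with respect to $b_{\ell+1}$.

Let $U$ and $Y$ be the maxima of $|u_\ell|_*$ and $Y_\ell$ on the block, and let $\Xi=C\epsilon U+C_\epsilon\nu Y+\bar f$. We have $Y_{\ell+1}\le Y_\ell+C(U+\Xi)$. Combining this with \eqref{maxreg}, we obtain
\[
U\le C|u_{\ell_0}|_*+C\,\Xi,\qquad \nu Y\le\nu Y_{\ell_0}+C\epsilon'(U+\Xi).
\]
Choosing first $\epsilon$ and then $\epsilon'$ small gives $U+\nu Y\le C(|u_{\ell_0}|_*+\nu Y_{\ell_0}+\bar f)$. The number of blocks is bounded, so $\nu Y_\ell\le C\bar f$ for all $\ell\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{surface}]
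Put $\nu=\max(\tau,t^\beta)$ in case (a) and $\nu=t^2$ in case (b). In both cases the number of steps is $\OO(1/\nu)$. Suppose that we have a bounded sequence $\hat g_\ell$ with $\hat g_0=g_0$ and residual $\Oi(t^N)$, where $N>4+k/2$. Its increments are $\Oi(\nu)$ by Lemma \ref{expansion}, so Lemma \ref{linear} applies to \eqref{error} with $b_\ell=A\hat g_\ell$. It gives
\[
\|e_\ell\|_k\le Ct^{-2}\Big(t^N+t^{-k/2}\max_{i<\ell}\|e_i\|_k^2\Big).
\]
By induction, $\|e_\ell\|_k\le2Ct^{N-2}$ for small $t$. In case (a), Lemma \ref{approx} supplies such a sequence within $\Oi(nt^2)$ of the ideal orbit, and we are done.

In case (b), the sequence $g(\ell t^2)$ has residual $\Oi(t^3)$ by Lemma \ref{expansion}. We improve it by Newton's method. Suppose that $\hat g_\ell$ is bounded and has residual $r_\ell=\Oi(t^{2+i})$, where $i\ge1$. Solve $v_{\ell+1}=L(\hat g_\ell)v_\ell+r_\ell$ with $v_0=0$. Lemma \ref{linear}, applied for every $k$, gives $v_\ell=\Oi(t^i)$. By Lemma \ref{expansion}, the residual of $\hat g_\ell+v_\ell$ is
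\[
t^2\big(R_t(\hat g_\ell+v_\ell)-R_t(\hat g_\ell)-DR_t(\hat g_\ell)v_\ell\big)=\Oi(t^{2+2i}).
\]
Finitely many corrections produce the required sequence within $\Oi(t)$ of $g(\ell t^2)$.
\end{proof}

\subsection{Examples}

With $x=\sqrt a/2$, the function $x\,m(a)$ is Dawson's integral $e^{-x^2}\int_0^xe^{y^2}dy$, and
\[
\mu_d=m+(d-1)\Big(x^2m+\frac{m-1}2\Big).
\]
Tabulated values give the following approximations, which are not used in the proofs.
\[
\begin{array}{c|cccc}
d&2&3&4&5\\\hline
\Lambda_d&1&1.18&1.46&1.77\\
\tau_d&0&0.15&0.32&0.43
\end{array}
\]
For instance, the value $\tau=0.3$, used for the annulus in \cite{BH}, is above the threshold for closed feature manifolds of dimension two or three and below it in dimension four.

Consider next a torus whose feature is one of its circle factors. With one irrelevant circle, the IDM converges to the geometric flow whenever $\tau\to0$ and $\tau\ge t^\beta$ for some $\beta<2$. With two irrelevant circles, convergence for all smooth initial metrics requires $\tau\ge c/\log(1/t)$.

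Finally, let $\tau=0$ and let $g_0$ be the unit $2$-sphere. Theorem \ref{surface} gives $g_\ell=(1-2\ell t^2/15)^{1/2}g_0+\OO(t)$ for $\ell t^2\le T<15/2$. Thus repeated diffusion maps slowly shrink the sphere.

\section{Conclusion}

The accumulated effect of many diffusion maps depends on the intrinsic dimension through the function $\mu_d$. On a closed surface, ripples are damped, and the remaining drift is a fourth order curvature flow. In higher dimensions, ripples of wavelength comparable to $\sqrt t$ are amplified. This limits the IDM, as a discretization of its flow, to logarithmically many steps. It also makes the feature geometry unstable when $\tau<\tau_d$, which can be remedied by normalizing the embedded points.

Our results concern closed manifolds, exact Laplacians, all eigenfunctions, and rescaling by the true dimension. The numerical examples of the IDM in \cite{BH} are surfaces, so the mechanism found here does not by itself explain the instability observed there. We have not treated the borderline case $\tau=\tau_d$ for $d\ge3$, nor what becomes of the ripples after they reach a definite size. Finally, when irrelevant variables are present, our theorems stop at bounded flow time. It remains open to follow the iteration at fixed $t$ through the stage at which those variables shrink below the scale $\sqrt t$.

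\end{document}
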